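# Reconstructing pedigrees: a complete identifiability theorem for branching pedigrees under a recombination-mutation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thatte showed that, when the crossover probability is sufficiently small, the distribution of extant sequences on a pedigree determines certain counts of spanning forest sequences. We show that it determines the pedigree itself whenever every ancestor has at least two children. The only ambiguities are two explicit operations, *padding* and *twisting*. The competing pedigree is arbitrary, generations may overlap, and the mutation probability and the crossover probability $p\in(0,1/2)$ are unknown. For general pedigrees we identify the parameters and extend Thatte's theorem to all $p\notin\{0,1/2,1\}$, which is best possible. We also show that his counts do not determine the distribution, but that a slightly larger family of counts does.

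## 1 Introduction

The reconstruction of phylogenetic trees rests on two facts. A tree is determined by the distances between its leaves [15], and under mild conditions suitable distances can be computed from the distribution of states at the leaves [2, 12]. Pedigrees are harder. Each sequence is a mosaic of two parental sequences, so the genealogical tree changes along the genome, and the trees at different sites must be fitted together although their internal vertices carry no labels.

*Results of Thatte.* In [13], Thatte introduced Model RM, which has a crossover probability $p$ and a mutation probability $\mu$, and asked whether the distribution of extant sequences determines the pedigree. His main result (Theorem 5.13 in the arXiv version) concerns the number $n(\mathbf G>\mathbf T:P)$ of ways in which single recombinations in a pedigree $P$ can produce a sequence $\mathbf T$ of $m$ forests, consecutive ones being non-isomorphic. If two pedigrees have $2e$ arcs each and induce the same distribution with the same parameters, then these numbers agree, provided $p<p_0(e,m,\mu)$. He asked whether the restriction on $p$ is needed, and whether these or somewhat stronger invariants admit a converse.

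*Results on linked loci.* Donnelly [3] represented the crossovers in a pedigree as a random walk on a hypercube, and noticed that some cousin relationships cannot be told apart. McPeek [10] described how to prune irrelevant ancestors. Our twists and paddings are versions of these two phenomena. Kirkpatrick [9] considered genotypes without mutation, with recombination fractions free to vary. She states a criterion for equal likelihoods in terms of collapsed state spaces, and an identifiability result for Wright–Fisher pedigrees without superfluous edges. We use neither statement. In Model RM, discrete generations alone do not give identifiability (Example 4.2).

*Later results.* Francis and Moulton [4] adapted Thatte's method to tree-child networks, again for small $p$. Kim, Mossel, Ramnarayan and Turner [8] recover most of a random pedigree, generation by generation, from independently inherited blocks. General theorems for hidden Markov models require linearly independent [5] or at least distinct [1] emission distributions, whereas many hidden states of a pedigree emit identically. This is a real obstacle, since a colouring of a hypercube need not be determined by the colours seen along a random walk [7].

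We call a pedigree *branching* if every non-extant vertex has at least two children. This is the analogue of forbidding vertices of degree 2 in a tree. Our main theorem (Theorem 5.5) lists all pedigrees that induce the same distribution as a given branching pedigree. It assumes no knowledge of the size, the depth or the values of the parameters, and it does not require $p$ to be small. In particular, branching pedigrees that are diploid or have discrete generations are identifiable (Corollary 5.6). We also answer the two questions above for general pedigrees (Theorem 5.3 and Propositions 4.3 and 4.4).

Section 2 contains definitions and three combinatorial lemmas, and Section 3 describes the model. Section 4 gives examples that mark the limits of our theorems. The theorems are proved in Section 5, and Section 6 lists what remains open.

## 2 Pedigrees, paths and twists

**Definition 2.1 (Pedigrees).** A *pedigree* on $X$ is a finite acyclic digraph, with arcs directed from parent to child, in which each vertex has no parent or two distinct parents, and in which $X$ is the set of childless vertices. Vertices in $X$ are *extant*, and vertices without parents are *founders*. Isomorphisms fix $X$ pointwise. A pedigree is *branching* if every vertex outside $X$ has at least two children.

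Ancestors and descendants are always proper. The words *higher* and *lower* refer to a fixed linear order in which parents are higher than their children.

A *spanning forest* $G$ of $P$ is obtained by letting each non-founder choose one of its two incoming arcs. If $P$ has $2e$ arcs, the spanning forests form an $e$-dimensional cube $\mathcal G_P$, two forests being adjacent when they differ in one choice. The *lineage* of $u$ is the path that starts at $u$ and follows chosen arcs up to a founder.

We write $d(u,v)=d_G(u,v)$ for the undirected distance in $G$. It is finite exactly when the two lineages meet, and it is determined by these lineages. The vertices $u,v$ are *related* if $d_G(u,v)<\infty$ for some $G$. Equivalently, some vertex has directed paths, possibly trivial, to both.

An undirected path in $P$ is *admissible* if its arcs have distinct heads. Such a path consists of two directed paths, possibly trivial, leaving a vertex that we call its *top*. An admissible path of length $\ell$ lies in a fraction $2^{-\ell}$ of the spanning forests.

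The *undirected $X$-forest* $T_u(G)$ consists of $X$ and all paths of $G$ between vertices of $X$. Its isomorphism class determines the distances $d_G(x,y)$ for $x,y\in X$, and is determined by them [15]. For any sequence $\mathbf T=(T_1,\dots,T_m)$ of undirected $X$-forests, $n(\mathbf G>\mathbf T:P)$ denotes the number of walks $G_1,\dots,G_m$ in the cube with $T_u(G_i)\cong T_i$ for all $i$. We allow $T_i\cong T_{i+1}$.

**Definition 2.2 (Paddings and twists).** A *padding* of $P$ is obtained by attaching to each founder $f$ a pedigree whose only extant vertex is $f$. These pedigrees may be trivial, and they are otherwise disjoint from $P$ and from each other.

Let $a,b$ be distinct vertices, neither an ancestor of the other, and let $S$ be the set of vertices that are ancestors of $a$ or of $b$. Suppose that all children of vertices of $S$ lie in $S\cup\{a,b\}$. The *twist* at $\{a,b\}$ gives $a$ the parents of $b$, and $b$ the parents of $a$. It is *proper* if the two sets of parents differ.

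**Proposition 2.3.** *The choices added by a padding do not affect $T_u(G)$. A twist induces an isomorphism of cubes that preserves $T_u(G)$ up to isomorphism.*

*Proof.* The first claim is clear. For the second, exchange the choices of $a$ and $b$. This preserves $d(a,b)$. The lineage of an extant vertex can enter $S$ only from $a$ or $b$. If two such lineages meet outside $S$, the distance is unchanged. Otherwise they can meet only if one contains $a$ and the other contains $b$. The distance is then $d(a,b)$ plus two unchanged terms. ∎

**Lemma 2.4.** *Any two distinct vertices have disjoint lineages in some spanning forest.*

*Proof.* Grow two paths upwards. At each step take the lowest tip that is not a founder, and extend it to a parent different from the other tip. Every vertex already left is lower than the tip being extended, so the paths stay disjoint. ∎

**Lemma 2.5.** *Let $\pi$ be an admissible path with an end $z$, and let $x\notin\pi$. Then $d(x,z)$ is not a finite constant on the spanning forests containing $\pi$. Consequently, if $s\ne s'$ and $d(s,z)=d(s',z)$ in every spanning forest, then neither $s$ nor $s'$ is related to $z$.*

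*Proof.* Let $x$ be the highest counterexample and $t$ the top of $\pi$. If $x$ is an ancestor of $t$, then disjoint lineages of $x$ and $t$ are compatible with $\pi$ and give $d(x,z)=\infty$. So $x$ is not an ancestor of $t$, and it is never on the lineage of $z$ in a forest containing $\pi$.

Hence $x$ is not a founder, and $d(x,z)=1+d(s,z)$, where $s$ is the parent chosen by $x$. The distance from a parent of $x$ to $z$ does not depend on that choice. Both parents therefore have the same constant finite distance from $z$. By the maximality of $x$ they both lie on $\pi$, which is impossible.

For the last claim, suppose that $\pi$ is an admissible path from $s$ to $z$. The vertex $s'$ is not on $\pi$, since it would then be nearer to $z$. This contradicts the first claim. ∎

**Lemma 2.6.** *Let $u$ have parents $c$ and $u^*$. Let $d^+$ and $d^-$ be the distances after the choice of $u$ is set to $c$ and to $u^*$, respectively. If the lineage of $z$ avoids $u$, then $d^-(c,z)=d^+(c,z)$. Otherwise $d^+(c,z)$ is finite and*
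$$d^-(c,z)=d^+(c,z)+d(u^*,c)>d^+(c,z).$$
*Which case occurs depends only on the choices of descendants of $u$, while $d(u^*,c)$ depends only on those of ancestors of $u$.*

*Proof.* The lineage of $c$ avoids $u$. If that of $z$ reaches $u$ after $k$ steps, the two distances are $k+1$ and $k+1+d(u^*,c)$. ∎

## 3 Model RM and its operators

Fix an alphabet $\Sigma$ of size $q\ge2$. Throughout, $0<\mu<1/q$.

*Model RM* [13]. The forest $G_1$ is uniform on $\mathcal G_P$. To obtain $G_{j+1}$ from $G_j$, each non-founder changes its choice independently with probability $p$. Given these forests, the sites are independent. At site $j$ the founders receive independent uniform letters, which are copied along the arcs of $G_j$. On each arc, independently, a letter changes to each other letter with probability $\mu$. We observe the *character* $C_j\in\Sigma^X$.

By the *distribution induced by* $(P,p,\mu)$ we mean the laws of $(C_1,\dots,C_L)$ for all $L$. By Proposition 2.3, paddings and twists preserve it.

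We identify a function on $\mathcal G_P$ with the operator of multiplication by it. We write $\mathbb E$ for the uniform average, $\mathbf 1$ for the constant function, and $[\,\cdot\,]$ for an indicator. Let $F_u$ be the operator that flips the choice of $u$, and put
$$A=\sum_uF_u,\qquad \Delta=A-eI,\qquad K=\prod_u\big((1-p)I+pF_u\big).$$
Thus $K$ is the transition operator of $(G_j)$. The *continuous walk* is the stationary Markov chain on $\mathcal G_P$ with generator $\Delta$.

The *sign* of an arc is the function equal to $1$ when the arc is chosen and $-1$ otherwise. It anticommutes with the flip at the head of the arc and commutes with all other flips. Products of $k$ signs with distinct heads span the functions of *degree* $k$, and these spaces form an orthogonal decomposition (the Walsh expansion; see [11]). In degree $k$, the operators $\Delta$ and $K$ act as $-2k$ and $\rho^k$, where $\rho=1-2p$.

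Put $\theta=1-q\mu\in(0,1)$ and $\theta^\infty=0$. Along an arc, a letter is kept with probability $\theta$ and is otherwise resampled uniformly. Hence, for distinct $x,y\in X$,
$$\mathbb E\left(\frac{q[C(x)=C(y)]-1}{q-1}\;\Big|\;G\right)=\theta^{d_G(x,y)}.\tag{3.1}$$
Let $\varphi_0,\dots,\varphi_r$ be functions of a character, and let $f_i=\mathbb E(\varphi_i(C)\mid G)$. For sites $j_0<\dots<j_r$ with gaps $n_i=j_i-j_{i-1}\geq1$, the Markov property gives
$$\mathbb E\prod_{i=0}^r\varphi_i(C_{j_i})=\mathbb E\big(f_0K^{n_1}f_1\cdots K^{n_r}f_r\mathbf 1\big).\tag{3.2}$$

## 4 Analysis of some examples

To *subdivide* an arc is to insert a vertex on it and give that vertex a new founder as its second parent. A pedigree has *discrete generations* if its vertices can be given integer heights, zero on $X$, so that each parent is one higher than its child.

**Example 4.1 (Twists occur).** Take founders $f,g$. Give $s$ the parents $f,g$, and give $v$ the parents $s,f$. Give the extant vertex $1$ the parents $v,s$, and the extant vertex $2$ the parents $v,g$. This pedigree is branching. The twist at $\{1,2\}$ gives a non-isomorphic pedigree, because it changes which extant vertex has a founder as a parent.

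**Example 4.2 (Branching cannot be dropped).** Join a founder $t$ to extant vertices $y,z$ by two arcs, each subdivided twice. Attach a third extant vertex $x$ in one of the two ways
$$t\to s\to\{u_1,u_2\}\to x,\qquad t\to\{u_1,u_2\}\to s\to x,$$
and supply the missing parents as new founders.

In both pedigrees, the lineage of $x$ reaches $t$ exactly when two vertices make prescribed choices. One of them is fixed, and the other is the $u_i$ chosen by the common child of $u_1,u_2$. The lineage then takes three steps. So the distributions agree.

The pedigrees are non-isomorphic, have equally many arcs, and have discrete generations. Neither has a proper twist, since $t\in S$ would force each of the three branches below $t$ to contain $a$ or $b$.

The remaining examples are built from the pedigree $Q_1$ of [13]. Take founders $f_{ij}$ for $i,j\in\{0,1\}$. Give $g_i$ the parents $f_{i0},f_{i1}$, and $h_j$ the parents $f_{0j},f_{1j}$. Give $x_0$ the parents $g_0,g_1$, and $y$ the parents $h_0,h_1$. We call these six non-founders *forks*. The pedigree $R(s;r_0,r_1;c_0,c_1)$ on $\{x,y\}$ is defined as follows.

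- If $s=0$, then $x=x_0$. If $s=1$, then $x$ is a child of $x_0$ and of a new founder.
- The arc $g_ix_0$ is subdivided $r_i-1$ times, and $h_jy$ is subdivided $c_j-1$ times.
- The arc $f_{ij}g_i$ is subdivided $5-s-r_i-c_j$ times.

There are four admissible paths from $x$ to $y$, with tops $f_{ij}$, and each has length 7. So only two undirected $X$-forests occur, a path $T$ and a pair $T'$ of isolated vertices. Let $S_{ij}$ be the set of heads of arcs on the path with top $f_{ij}$. All four sets share $s+2$ vertices. The two sets in row $i$ share $r_i$ more, and the two in column $j$ share $c_j$ more. Any two of the paths require opposite choices at exactly two vertices, both of which are forks.

**Proposition 4.3.** *Let $P=R(1;1,1;1,2)$ and $Q=R(0;1,2;3,3)$, padded to have equally many arcs. Then $n(\mathbf G>\mathbf T:P)=n(\mathbf G>\mathbf T:Q)$ whenever consecutive terms of $\mathbf T$ are non-isomorphic. Nevertheless, two sites distinguish $P$ from $Q$ for every $p\in(0,1)\setminus\{1/2\}$.*

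*Proof.* For $\alpha\in\{0,1\}^2$, let $\mathcal C_\alpha$ be the subcube of forests containing the path with top $f_\alpha$. Let $\Pi$ be the indicator of the union of these subcubes, and put $B=(I-\Pi)A\Pi$. Distinct subcubes are at distance 2, so
$$B^*\mathbf 1=7\,\Pi\mathbf 1,\qquad B^*B=7\,\Pi+2J.$$
Here $J$ is the adjacency operator of the graph that joins $G\in\mathcal C_\alpha$ to $G'\in\mathcal C_\beta$, for $\alpha\ne\beta$, when they differ only at the two conflicting forks. The counts in question concern sequences that alternate between $T$ and $T'$. They are therefore determined by $e$, by $\mathbb E\Pi=2^{-5}$, and by the numbers of $J$-walks of each length $k\ge1$.

The *itinerary* of a $J$-walk is the sequence of indices of the subcubes that it visits. Only forks are flipped, so whether an itinerary is realisable does not depend on $s,r_i,c_j$. A realisable itinerary prescribes the initial choices on the union of its sets $S_\alpha$, and nowhere else.

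No itinerary contains all four indices. To see this, call $f_{ij}$ *marked* if $g_i$ or $h_j$ chooses the arc leading to it. In $\mathcal C_{ij}$ both of them do, so at most three founders are marked. A step from $(i,j)$ to $(i,j')$ flips $g_i$ and $y$. It leaves the marked set unchanged, since $h_j$ marks $f_{ij}$ and $h_{j'}$ marks $f_{ij'}$ both before and after. Steps within a column are similar, and diagonal steps flip only $x_0$ and $y$.

Each pair of indices supports two itineraries of length $k$. By symmetry, each triple supports the same number $N_k$. Put $R=2^{r_0}+2^{r_1}$ and $C=2^{c_0}+2^{c_1}$. Summing $2^{e-|\bigcup S_\alpha|}$ over the itineraries, we find that the number of $J$-walks of length $k$ is
$$2^e\left(2^{-11}\cdot2^s(R+C+2)+2^{-17}N_k\cdot4^sRC\right).\tag{4.1}$$
The triple $(s,R,C)$ is $(1,4,6)$ for $P$ and $(0,6,16)$ for $Q$. In both cases $2^s(R+C+2)=24$ and $4^sRC=96$, so the counts agree.

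Now put $w=2(1-p)$. The probability that two consecutive sites both have the forest $T$ is
$$2^{-5}(1-p)^7+2^{-11}p^2w^s\,(2+w^{r_0}+w^{r_1}+w^{c_0}+w^{c_1}).$$
By (3.1) and (3.2), $\theta^{14}$ times this number is the expectation of a function of two sites. The values for $P$ and $Q$ differ by $2^{-11}p^2(2-w)(w^2-1)\ne0$. ∎

**Proposition 4.4.** *There are two pedigrees with equally many arcs that induce the same distribution for each $p\in\{0,1/2,1\}$, but have different counts for $\mathbf T=(T,T',T)$.*

*Proof.* Take $R(1;1,1;1,2)$ and $R(1;1,1;1,1)$, padded to equal size. The counts differ by (4.1) with $k=1$. In both pedigrees $T$ has probability $2^{-5}$. This determines the distribution when $p=0$, where all sites have the same forest, and when $p=1/2$, where the forests are independent.

When $p=1$, the sites alternate between a uniform forest and its complement. These cannot both give $T$, because all four paths use the arc $x_0x$. So the distributions agree again. ∎

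## 5 Reconstructing pedigrees under Model RM

### 5.1 Identifiability of the parameters and the counts

The pedigrees in this subsection are arbitrary.

**Lemma 5.1.** *Let $x,y\in X$ be distinct and related, and let $\ell$ be the least value of $d(x,y)$. Let $\Lambda$ be the set of degrees in which $h=[d(x,y)=\ell]$ has a non-zero component. If $x$ and $y$ have the same parents, then $\ell=2$ and $\Lambda=\{0,2\}$. Otherwise $\{0,\ell-1,\ell\}\subseteq\Lambda\subseteq\{0,\dots,\ell\}$.*

*Proof.* If the parents are the same, then $2h-1$ is a product of two signs. Suppose that they are not. The function $h$ is the sum of the indicators of the shortest admissible paths from $x$ to $y$. Fix one of them,
$$\pi=x_1\cdots x_i\,t\,y_j\cdots y_1,\qquad x_1=x,\quad y_1=y,\quad i+j=\ell,$$
where $t$ is the top. Its indicator is $2^{-\ell}\prod_{u\in S}(1+Z_u)$, where $S=V(\pi)\setminus\{t\}$ and $Z_u$ is the sign of the arc of $\pi$ with head $u$.

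Any further arc between vertices of $S$ would give a shorter admissible path. So at most one other shortest path has the same set $S$. If it exists, its top is a second common parent of $x_i$ and $y_j$, and its indicator is obtained by negating $Z_{x_i}$ and $Z_{y_j}$. In either case the coefficient of $\prod_{u\in S}Z_u$ in $h$ is positive.

Assume that $i\ge j$. Every path in the sum has an arc with head $x$, so only the paths just considered contribute to the coefficient of $\prod_{u\in S\setminus\{x\}}Z_u$. If $i\ge2$, each contributes $2^{-\ell}$. If $i=j=1$, there is no second path. So this coefficient is positive too. ∎

**Theorem 5.2.** *Suppose that two distinct extant vertices of $P$ are related. Let $p,p'$ both lie in $(0,1/2)$ or both lie in $(1/2,1)$. If $(P,p,\mu)$ and $(Q,p',\mu')$ induce the same distribution, then $p=p'$ and $\mu=\mu'$.*

*Proof.* Primes refer to $Q$. The direct sum of $K$ and $K'$ is invertible, so the identity is a linear combination of its positive powers. Hence the right-hand sides of (3.2) for $P$ and $Q$ agree even when some of the $n_i$ are zero.

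Take related $x,y$, and put $f=\theta^{d(x,y)}$ on $\mathcal G_P$ and $f=(\theta')^{d(x,y)}$ on $\mathcal G_Q$. By (3.1), the numbers $\mathbb E\psi(f)$ and $\mathbb E(\psi(f)K^n\psi(f)\mathbf 1)$ agree for all polynomials $\psi$ and all $n\ge0$. So $f$ has the same law on both sides, and comparing its largest values gives $\theta^\ell=(\theta')^{\ell'}$. Choose $\psi$ so that $\psi(f)$ is the indicator of this value. Comparing the resulting exponential sums in $n$ gives
$$\{\rho^k:k\in\Lambda\}=\{(\rho')^k:k\in\Lambda'\}.$$

We apply Lemma 5.1, noting that $\ell,\ell'\ge2$. If this set has two elements, then $\ell=\ell'=2$ and $\rho^2=(\rho')^2$, so $\rho=\rho'$. Otherwise its two elements of least modulus are $\rho^\ell$ and $\rho^{\ell-1}$, and these determine $\rho$ and $\ell$. In both cases $\theta=\theta'$ follows. ∎

**Theorem 5.3.** *Fix $p\in(0,1)\setminus\{1/2\}$ and $\mu$. Let $n=|X|\ge2$ and $e\ge2$.*

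*(a) For every sequence $\mathbf T$ of length $m$, there is a function $\Psi$ of $m\binom n2e^2$ consecutive sites whose expectation is $n(\mathbf G>\mathbf T:P)$ for every pedigree $P$ with $2e$ arcs.*

*(b) Two pedigrees with $2e$ arcs induce the same distribution if and only if their counts agree for all $\mathbf T$, repetitions allowed.*

*(c) If two pedigrees of any sizes induce the same distribution, then the process $(d(x,y))_{x,y\in X}$ has the same law along their continuous walks.*

*Proof.* Let $\Pi_T=[T_u(G)\cong T]$. Then
$$n(\mathbf G>\mathbf T:P)=2^e\,\mathbb E(\Pi_{T_1}A\,\Pi_{T_2}\cdots A\,\Pi_{T_m}\mathbf 1).\tag{5.1}$$

(a) The distance between distinct extant vertices lies in $\{2,\dots,e,\infty\}$. So the indicator of any given value is a polynomial of degree at most $e-1$ in $\theta^{d(x,y)}$. Each $\Pi_T$ is a product of $\binom n2$ such indicators.

It follows that (5.1) is a linear combination of terms $\mathbb E(f_0B_1f_1\cdots B_rf_r\mathbf 1)$ with $r+1=m\binom n2(e-1)$. Here each $B_i$ is $I$ or $A$, and each $f_i$ is $1$ or some $\theta^{d(x,y)}$.

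The numbers $1,\rho,\dots,\rho^e$ are distinct and non-zero. By interpolation, both $I$ and $A$ are linear combinations of $K,\dots,K^{e+1}$. Substitute these combinations and apply (3.1) and (3.2). The coefficients do not depend on $P$, and at most $1+r(e+1)\le m\binom n2e^2$ sites are involved.

(b) Part (a) gives one direction. For the other, $K$ is a polynomial in $A$, and each $f_i$ in (3.2) is a linear combination of the $\Pi_T$, with coefficients independent of $P$. Inserting $I=\sum_T\Pi_T$ between consecutive factors $A$ turns (3.2) into a linear combination of the numbers (5.1).

(c) Pad the pedigrees to a common size. This changes neither the distributions nor the processes in question. The counts agree by (a), and the argument of (b) applies with $\exp(t\Delta)$ in place of the powers of $K$. ∎

### 5.2 Peeling a pedigree: a sketch of the proof of Theorem 5.5

We remove childless vertices from two pedigrees in parallel, and show that the distances from their parents can be observed in their place. Reductions from the leaves upwards are also used in [4, 8]. The difficulty here is that a vertex reveals only one parent at a time.

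We overcome this by constructing operators that flip or freeze the choices of particular vertices. They are built from $\Delta$ and observable functions by conjugations and commutators, as is customary in the control of spin systems.

Two siblings can in general only be flipped together. We then observe a mixture of two ergodic processes, and the order of the two components is what produces twists. For half-siblings one distance is temporarily lost, and we record it as *hidden*. Since distances ignore the directions of arcs, we must also show that the second pedigree does not reverse an arc. Lemma 5.4 serves this purpose.

### 5.3 The main result

Let $D$ be a set of vertices of a pedigree $R$ that contains all children of its members. Its *frontier* $W$ is the set of vertices outside $D$ that are extant or have a child in $D$. Distances between vertices of $R-D$ are the same in $R-D$ as in $R$. Every childless vertex of $R-D$ lies in $W$. If $R$ is branching, every vertex of $R-D$ outside $W$ has at least two children in $R-D$.

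**Lemma 5.4.** *Let $P$ be branching, let $D$ have frontier $W$, and let $c$ be a childless vertex of $P-D$ with parents $w\in W$ and $w'$. Then the following cannot both hold for every $z\in W\setminus\{c,w\}$:*

*(i) in every spanning forest, $d(w',z)$ equals $d(w,z)$ or $d(w,z)+d(w,w')$;*

*(ii) for a uniform spanning forest, the event $E_z=\{d(w',z)\ne d(w,z)\}$ is independent of $d(w,w')$.*

*Proof.* Suppose that they do, and work in $P-D$. We first claim that

$(*)$ every admissible path from $w'$ to a vertex $z\in W\setminus\{c,w\}$ contains $w$.

Otherwise Lemma 2.5 gives a forest containing the path in which $d(w,z)\ne d(w',z)<\infty$. Then (i) places $w$ on the path, a contradiction. In particular, $w'\notin W$.

Let $s$ be the lowest vertex reachable from $w'$ by a directed path, possibly trivial, that avoids $W$. It has at least two children, all of them in $W$. By $(*)$ they are $c$ and $w$. So $s$ is a parent of $c$, which means that $s=w'$. Thus $w'$ is a parent of $w$.

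Next we find $z\in W\setminus\{c,w\}$ and a forest in which $d(w,z)<\infty$ although the lineage of $z$ avoids $w$. Let $S$ be the set of ancestors of $w$. If $S$ meets $W$, any $z\in S\cap W$ will do. Otherwise at least $2|S|$ arcs start in $S$. By Lemma 2.4, $S$ contains two founders, so at most $2|S|-4$ of these arcs end in $S$. Two end at $w$ and one ends at $c$.

Hence there is an arc $tt'$ with $t\in S$ and $t'\notin S\cup\{w,c\}$. Follow a directed path from $t'$ to a vertex $z\in W$. It avoids $S\cup\{w\}$, and therefore also $c$. Together with $tt'$ and a directed path from $t$ to $w$, it forms an admissible path. Any forest containing this path has the required property.

Let $N$ be the event that the lineage of $z$ contains $w$. Since $w'$ is a parent of $w$, the event $E_z$ holds on $N$. Off $N$ we have $d(w',z)=\infty$, by $(*)$. So $E_z\setminus N$ is the event that $N$ fails and $d(w,z)<\infty$. We have just shown that this event is non-empty, and it is incompatible with $d(w,w')=1$. As $N$ does not depend on the choice of $w$,
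$$\Pr(E_z\mid d(w,w')=1)=\Pr(N)<\Pr(E_z).$$
This contradicts (ii). ∎

**Theorem 5.5.** *Let $P$ be a branching pedigree on $X$ with at least one arc, and let $Q$ be any pedigree on $X$. Let $\mu,\mu'\in(0,1/q)$, and let $p,p'$ both lie in $(0,1/2)$ or both lie in $(1/2,1)$. Then $(P,p,\mu)$ and $(Q,p',\mu')$ induce the same distribution if and only if $p=p'$, $\mu=\mu'$, and $Q$ is isomorphic to a pedigree obtained from a padding of $P$ by a sequence of twists. If $P$ has no proper twist, the sequence may be taken to be empty.*

*Proof.* Sufficiency follows from Proposition 2.3. Suppose that the distributions agree. The lowest non-extant vertex of $P$ has two extant children, so $p=p'$ and $\mu=\mu'$ by Theorem 5.2.

*Stages.* A *stage* consists of sets $D,W$ of vertices common to $P$ and $Q$, after renaming non-extant vertices of $Q$, together with a family of *hidden* pairs in $W$. The distances of the other pairs in $W$ are *visible*. We require the following.

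- (S1) In both pedigrees, $D$ contains all children of its members and has frontier $W$. Each vertex of $D$ has the same two parents in both.
- (S2) Each member of a hidden pair has exactly one child in $D$.
- (S3) The process of visible distances has the same law along the continuous walks of $P-D$ and $Q-D$.

By Theorem 5.3(c), the sets $D=\emptyset$ and $W=X$, with no hidden pairs, form a stage. We show that, as long as $P-D$ has an arc, we can pass to a stage with a larger $D$, possibly after twisting $Q$. By (S2) and branching, a childless vertex of $P-D$ belongs to no hidden pair.

Consider functions on the disjoint union of $\mathcal G_{P-D}$ and $\mathcal G_{Q-D}$, which we call the two *sides*. Let $\Delta$ act on each side. Let $\mathfrak A$ be the algebra generated by $\Delta$ and all real functions of the visible distances. It contains $\exp(t\Delta)$ and is closed under adjoints. Differentiating the finite-dimensional distributions in (S3) with respect to the time gaps gives
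$$\mathbb E_P(O\mathbf 1)=\mathbb E_Q(O\mathbf 1)\qquad\text{for all }O\in\mathfrak A.\tag{5.2}$$

Call a function *available* if the indicators of its level sets lie in $\mathfrak A$. By interpolation, real functions in $\mathfrak A$ are available, and so are functions of available functions. By (5.2), any list of available functions gives processes with the same law on the two sides.

Suppose that $\sigma$ is available and is, on each side, a product of $k$ signs with distinct heads. Let $F_1,\dots,F_k$ act on each side as the flips at these heads. Then
$$F_1+\dots+F_k=\tfrac12(\Delta-\sigma\Delta\sigma)\in\mathfrak A.\tag{5.3}$$

**Case 1: a childless vertex $c$ of $P-D$ has a parent $w\in W$.**

Let $w'$ be its other parent. The value $d(c,w)=1$ occurs, so $c$ and $w$ are joined by an arc in $Q$ too. The sign of this arc is available. By (5.3), the flip at its head lies in $\mathfrak A$. Conjugating by this flip, we see that for each $z\in W\setminus\{c\}$ the distances $d^+(c,z)$ and $d^-(c,z)$, taken with the arc forced to be present and absent respectively, are available. In $P$,
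$$d^+(c,z)=1+d(w,z),\qquad d^-(c,z)=1+d(w',z).\tag{5.4}$$

Suppose that in $Q$ the vertex $w$ is a child of $c$, with other parent $u^*$. Then $d^-(c,w)-1=d(u^*,c)$ in $Q$. Apply Lemma 2.6 with $u=w$, and transfer the joint law of $d^+(c,z)$, $d^-(c,z)$ and $d^-(c,w)$ to $P$. By (5.4), this gives (i) and (ii) of Lemma 5.4 for every $z\in W\setminus\{c,w\}$, a contradiction. So $w$ is a parent of $c$ in $Q$. Call the other parent $w'$ there as well.

If $c$ had a child in $Q-D$, it would have a descendant $z\in W\setminus\{c,w\}$. Choose a forest in which the lineage of $z$ contains $c$ and the lineages of $w,w'$ are disjoint. Exactly two of $d^+(c,z)$, $d^-(c,z)$ and $d^-(c,w)$ are then finite. By (5.4) this never happens in $P$, because connectedness is transitive.

Thus $c$ is childless on both sides, and (5.4) holds on both. All distances from $w$ and $w'$ to $W\setminus\{c\}$ are therefore available. In particular, $w'$ equals a given $z\in W$ on one side exactly when it does on the other, since this means that $d(w',z)=0$. Move $c$ to $D$, add $w'$ to $W$, and make visible all hidden pairs that contain $w$ or $w'$. The result is a stage.

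**Case 2: no childless vertex of $P-D$ has a parent in $W$.**

Let $v$ be the lowest vertex that has a child in $P-D$. Its children there are childless. So $v\notin W$, and $v$ has two such children $a,b$. Let $a',b'$ be their other parents, which may coincide, and put $W^\circ=W\setminus\{a,b\}$.

*Step 1: operators.* On either side, $h=[d(a,b)=2]$ is the sum of the indicators of the admissible paths of length 2 from $a$ to $b$. Each of these has mean $1/4$. So $Q$ has one such path if $a'\ne b'$, and two if $a'=b'$. Fix one of them, say $aub$. Let $Z_1,Z_2$ be the signs of the first and second arcs of $avb$ in $P$, and of $aub$ in $Q$. Let $F_1,F_2$ be the flips at their heads.

Suppose that $a'=b'$. Then $2h-1=Z_1Z_2$ in $P$, so the function $(\Delta+4I)(2h-1)\mathbf 1$ vanishes there. Applying (5.2) to its squared norm shows that it vanishes in $Q$. Hence $h$ has no component of degree 1 in $Q$, and the signs of the four arcs on the two paths sum to zero. Each arc therefore shares its head with an arc of the other path. So the heads are $a$ and $b$, these vertices have the same parents in $Q$, and $Z_1Z_2=2h-1$ on both sides.

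Suppose that $a'\neq b'$. Then $4h=1+Z_1+Z_2+Z_1Z_2$ on both sides. Let $\delta(O)=\Delta O-O\Delta$. Each $Z_i$ is the sum of the operators $(Z_i\pm F_iZ_i)/2$, on which $\delta$ acts as $\pm2$. So $\delta^2Z_i=4Z_i$, while $Z_1Z_2$ is a sum of eigenvectors of $\delta^2$ with eigenvalues $0$ and $16$. Therefore
$$(16\delta^2-\delta^4)h=12(Z_1+Z_2).$$
It follows that $Z_1+Z_2$ and $Z_1Z_2$ are available.

In both cases, (5.3) shows that $\mathfrak A$ contains
$$Y=F_1+F_2,\qquad F_1F_2=\tfrac12Y^2-I,\qquad \Delta'=\Delta-Y+2I.$$
The operator $\Delta'$ generates the walk in which these two choices are frozen.

Let $\eta$ denote all the remaining choices. Let $U_{ij}(\eta)$ be the array of visible distances when the first arc is present if and only if $i=1$, and the second if and only if $j=1$. In $P$, for $z\in W^\circ$,
$$\begin{aligned}
U_{10}(a,z)=U_{01}(b,z)&=1+d(v,z),&\quad U_{10}(a,b)&=2+d(v,b'),\\
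U_{01}(a,z)=U_{00}(a,z)&=1+d(a',z),& U_{01}(a,b)&=2+d(v,a'),\\
U_{10}(b,z)=U_{00}(b,z)&=1+d(b',z),& U_{00}(a,b)&=2+d(a',b').
\end{aligned}\tag{5.5}$$

Let $M=[Z_1\neq Z_2]$, and let $\Theta(G)$ be the pair of visible arrays at $G$ and at $F_1F_2G$. Both are available. The pair $\Theta$ equals $(U_{10},U_{01})$ on one half of the event $M=1$, and $(U_{01},U_{10})$ on the other half. A star on a law will denote the exchange of $U_{10}$ and $U_{01}$.

*Step 2: $u$ is a parent of both $a$ and $b$ in $Q$.* We may assume that $a'\ne b'$. Let $\tau$ be the law of $(U_{00},U_{10},U_{01})$ for uniform $\eta$. We first show that
$$\tau_Q\in\{\tau_P,\tau_P^*\}.\tag{5.6}$$

For a real function $f$, the function $[Z_1+Z_2=-2]f(U_{00})$ is available, and $Y$ maps it to $Mf(U_{00})$. So for any real $g$, the function $\phi=Mf(U_{00})g(\Theta)$ has the form $O\mathbf 1$ with $O\in\mathfrak A$. Let $\tilde\phi$ be another such function. By (5.2), $\mathbb E(\phi\cdot\exp(t\Delta')\tilde\phi)$ is the same on the two sides.

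As $t\to\infty$, the operator $\exp(t\Delta')$ tends to averaging over $\eta$. Hence $\tau\otimes\tau+\tau^*\otimes\tau^*$ is the same on the two sides. This measure determines $\tau+\tau^*$, and then $(\tau-\tau^*)\otimes(\tau-\tau^*)$. So it determines $\tau-\tau^*$ up to sign, which proves (5.6).

Suppose now that $u$ is not a common parent. By symmetry, we may assume that $b$ is a parent of $u$ and $u$ is a parent of $a$. Let $u^*$ be the other parent of $u$. In $Q$ we have $U_{10}(a,b)-2=d(u^*,b)$. Moreover, with the choice of $a$ fixed away from $u$, Lemma 2.6 applies with $c=b$, $d^+=U_{01}$ and $d^-=U_{00}$.

Suppose first that $\tau_Q=\tau_P$. Transfer the conclusions of Lemma 2.6 for $z\in W^\circ\cup\{a\}$ to $P$. By (5.5), they become conditions (i) and (ii) for $(c,w,w')=(b,v,b')$ and every $z\in W^\circ\cup\{a'\}$. This contradicts Lemma 5.4 applied to $D\cup\{a\}$.

Suppose next that $\tau_Q=\tau_P^*$. By (5.5), the following hold in $Q$ for $z\in W^\circ$:
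$$U_{01}(a,z)=U_{10}(b,z),\qquad U_{10}(a,z)=U_{00}(a,z),\qquad U_{01}(b,z)=U_{00}(b,z).\tag{5.7}$$
The lineage of $z$ never contains $a$, since that would give $U_{01}(a,z)<U_{10}(b,z)$. By the third identity and Lemma 2.6, it never contains $u$ either. So $U_{10}(b,z)=U_{01}(b,z)$ in $Q$, and hence in $P$. By (5.5) and Lemma 2.5, both are always infinite.

The first identity now gives $U_{01}(a,z)=\infty$ in $Q$. If $U_{00}(a,z)$ were finite for some $\eta$, the lineage of $a$ would therefore reach $u$ through the other parent of $a$. This would give $U_{00}(a,z)>U_{10}(a,z)$, against the second identity. So $U_{00}(a,z)$ is always infinite.

Thus in $P$ neither $v$ nor $a'$ is related to any $z\in W^\circ$. Conditions (i) and (ii) for $(c,w,w')=(a,v,a')$ hold trivially for these $z$. They also hold for $z=b'$. Indeed, the triple $(d(v,b'),d(a',b'),d(v,a'))$ in $P$ has the law of
$$\big(U_{01}(a,b)-2,\;U_{00}(a,b)-2,\;d(u^*,b)\big)$$
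in $Q$, to which Lemma 2.6 applies. This contradicts Lemma 5.4 applied to $D\cup\{b\}$.

We may now write $v,a'$ for the parents of $a$ in $Q$, and $v,b'$ for those of $b$. None of them lies in $W$, because neither $a$ nor $b$ is ever at distance 1 from a vertex of $W$.

*Step 3: $a$ and $b$ are childless in $Q-D$.* In $P$, the event $d(a,b)=2$ implies $d(a,z)=d(b,z)$ for every $z\in W^\circ$. Suppose that some $z\in W^\circ$ is a descendant of $a$ or $b$ in $Q$. Let its lineage reach one of them, and let both choose $v$. This violates the implication.

Since childless vertices lie in $W$, it remains to exclude that one of $a,b$ is an ancestor of the other in $Q$. Suppose that $b$ is an ancestor of $a$. Then $a'\neq b'$, and a directed path from $b$ to $a$ passes through $a'$. Choose $\eta$ to agree with this path and to give $v,b'$ disjoint lineages. Exactly two of $U_{00}(a,b)$, $U_{01}(a,b)$ and $U_{10}(a,b)$ are then finite. By (5.5) this never happens in $P$, which contradicts (5.6).

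Consequently, (5.5) holds on both sides.

*Step 4: the next stage.* Let $\nu$ be the law of the process $(U_{10},U_{01})$ as $\eta$ performs the continuous walk. Apply (5.2) to products of $M$, functions of $\Theta$ and operators $\exp(t\Delta')$. This gives
$$\nu_P+\nu_P^*=\nu_Q+\nu_Q^*.$$
All four laws are stationary and ergodic, since they come from functions of irreducible finite Markov chains. Distinct ergodic laws are mutually singular, by the ergodic theorem. Hence $\nu_Q=\nu_P$ or $\nu_Q=\nu_P^*$.

We reduce the second alternative to the first. If $a'=b'$, we exchange the names of the two parents in $Q$. Suppose that $a'\ne b'$. For $z\in W^\circ$, the identity $U_{10}(a,z)=U_{01}(b,z)$ on either side gives $d(a',z)=d(b',z)$ on the other. By Lemma 2.5, these distances are always infinite. The distance $d(v,z)$ on either side has the law of $d(a',z)$ on the other, so it is always infinite too. Thus, on both sides, neither $a$ nor $b$ is related to a vertex of $W^\circ$.

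On either side, let $S$ be the set of ancestors of $a$ or $b$. It is disjoint from $W$, so its vertices have no children in $D$. A child outside $S\cup\{a,b\}$ would have a directed path to $W^\circ$, which we have just excluded. So the twist at $\{a,b\}$ is defined, and proper, in both $P$ and $Q$.

Perform this twist in $Q$, and exchange the names $a',b'$ there. This preserves (S1). It exchanges $U_{10}(a,b)$ with $U_{01}(a,b)$. All other entries of $U_{10}$ and $U_{01}$ coincide and are unchanged. So it replaces $\nu_Q$ by $\nu_Q^*$.

We now have $\nu_Q=\nu_P$. Move $a,b$ to $D$ and add $v,a',b'$ to $W$. Keep the old hidden pairs, and hide $\{a',b'\}$ if $a'\ne b'$. Conditions (S1) and (S2) hold. By (5.5), all the new visible distances are read off from $(U_{10},U_{01})$, so (S3) holds too. This completes Case 2.

*The last stage.* Eventually $P-D$ has no arcs. Its vertex set is then $W$, and by (S2) there are no hidden pairs. By (S3), no two vertices of $W$ are related in $Q-D$. So each vertex of $Q-D$ has a directed path to exactly one vertex of $W$. Together with (S1), this says that the twisted $Q$ is a padding of $P$.

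Each twist is its own inverse, so the original $Q$ is obtained from this padding by twists. We twisted only when $P$ had a proper twist, which gives the last assertion. ∎

### 5.4 Applications

In a *diploid* pedigree [13], the vertices are paired, and the two parents of each non-founder form a pair.

**Corollary 5.6.** *In Theorem 5.5, suppose that $P$ also satisfies one of the following conditions:*

1. *$P$ is diploid;*
2. *$P$ has discrete generations;*
3. *no vertex has one parent that is a parent of the other;*
4. *every non-extant vertex has at least three children.*

*If the distributions agree, then $Q$ is isomorphic to a padding of $P$. If moreover $Q$ is branching, or has at most as many arcs as $P$, then $Q\cong P$.*

*Proof.* Each of conditions 1 and 2 implies condition 3. Suppose that $P$ has a proper twist at $\{a,b\}$, with ancestor set $S$. The lowest vertex $v$ of $S$ has exactly the children $a,b$, so condition 4 fails. The next lowest vertex of $S$ has two children among $a,b,v$. It is not a parent of both $a$ and $b$, because the twist is proper. So it is a parent of $v$ and of a child of $v$, and condition 3 fails.

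Hence $P$ has no proper twist, and Theorem 5.5 applies. Finally, a non-trivial padding has more arcs than $P$, and its lowest new vertex has only one child. ∎

**Corollary 5.7.** *If $P$ and $Q$ have $2e$ and $2e'$ arcs, then in Theorems 5.2 and 5.5 it suffices that the laws of $2^e+2^{e'}$ consecutive sites agree.*

*Proof.* We use the classical dimension argument for functions of Markov chains (see [6]). For a character $C$, let $O_C$ be the direct sum of the operators $\Pr(C\mid G)K$ for the two models. Let $V_L$ be the span of the vectors $O_{C_1}\cdots O_{C_k}\mathbf 1$ with $k\le L$. These spaces increase strictly until they become constant, and their dimension is at most $2^e+2^{e'}$. The laws of $L$ sites agree exactly when $\mathbb E_P-\mathbb E_Q$ vanishes on $V_L$. ∎

## 6 Discussion and open questions

We have solved the identifiability problem of [13] for branching pedigrees. For general pedigrees we have reduced it to a combinatorial question, namely which pedigrees have the same counts $n(\mathbf G>\mathbf T:P)$ for all $\mathbf T$. We have not solved that question.

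*Ancestors with one child.* Example 4.2 shows that operations other than paddings and twists are needed in general. Is there a finite list of types of operation that generates all equivalences?

*Sequence length.* When $e$, $p$ and $\mu$ are known, the average of the function $\Psi$ of Theorem 5.3(a) over the windows of one long alignment is an unbiased estimator of a count. It is strongly consistent by the ergodic theorem. The windows have polynomial length, but the interpolation coefficients may be very large, and we claim no useful bound on the variance. We also do not know whether the exponential length in Corollary 5.7 can be replaced by a polynomial one for branching pedigrees.

## Nomenclature

| Symbol or term | Meaning | Section |
|---|---|---|
| $\mathcal G_P$, $d$ | cube of spanning forests; distance in a spanning forest | 2 |
| $T_u(G)$, $n(\mathbf G>\mathbf T:P)$ | undirected $X$-forest of $G$; number of walks with forests $\mathbf T$ | 2 |
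| twist | exchange of parent sets, analogous to Whitney's operation on graphs [14] | 2 |
| $F_u$, $A$, $\Delta$, $K$ | flip, adjacency, generator and transition operators | 3 |
| $\rho$, $\theta$ | $1-2p$ and $1-q\mu$ | 3 |
| $D$, $W$ | removed vertices and their frontier | 5.3 |
| $\mathfrak A$ | algebra generated by $\Delta$ and functions of the visible distances | 5.3 |
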